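# Fine-tuning from Arbitrary User-Edits: Optimal Regret Without a Model of the User

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for fine-tuning on user-edited text assume a balance equation: editing must be a reversible Markov chain whose stationary distribution is the optimal policy. We show that no model of the edit distribution is needed. Suppose only that the expected edit cost lies in a class $\mathcal F$. Against arbitrary, adaptively changing users, our learner competes in every round with the best policy that its current drafts and their edits cover up to a factor $C$. Its total shortfall is $O(\sqrt{CT\log|\mathcal F|})$, although it never observes whether an edit helped. If such a policy always removes a fraction $\gamma$ of the suboptimality, the regret against the optimal policy is $O(\sqrt{CT\log|\mathcal F|}/\gamma)$. We prove a matching lower bound in the unregularized case. The bounds involve no coverage of the base model, no eluder dimension and no dependence on the number of responses. We also give a fast rate under KL regularization and a reduction to supervised learning and sampling oracles. Finally, we characterize, up to polynomial factors, the cost that can be reached with any given user.

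## 1 Introduction

People who use writing and coding assistants repair the drafts they receive, and these repairs are a free source of training data [5]. Misra, Pacchiano, Chi and Gao [12] began the theory of learning from them. They observed that an edit supplies a label, a preference and a cost, and they analyzed one method for each.

Their guarantees for methods that learn from the edited text rest on the *balance equation*
$$\pi^\star(y\mid x)\,q(y'\mid x,y)=\pi^\star(y'\mid x)\,q(y\mid x,y').\tag{1}$$
Here $q$ is the distribution of edits and $\pi^\star$ is the optimal policy. A user who corrects a typo, but would never introduce it, violates (1). So, in general, does a population with conflicting tastes. A study of clinical edits also cautions against treating every edit as correct supervision [7]. The cost-based method of [12] avoids (1), but it discards the edited text. It then pays for the base model's coverage of $\pi^\star$, which can be exponential in the response length. Misra et al. leave weaker assumptions and optimal algorithms as open directions.

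Without a model of the user, an edit is hard to exploit. The learner sees the cost of its draft but not the cost of the edited response, so it cannot tell whether the edit helped. It cannot try the edited response later, because the context may never return. It cannot learn to reproduce the edits, because $q$ is arbitrary.

We show that a learner can nevertheless do as well as an ideal curator. The curator has an unlimited log of drafts and edits for the current context, knows the true cost of every response in the log, and reweights the log optimally. Our results are as follows.

- **Arbitrary users.** Our learner matches the curator up to a total of $O(\sqrt{CT\log|\mathcal F|})$, where $C$ bounds the reweighting (Theorem 1). Realizability of the cost is the only assumption.
- **Minimax regret.** If curation always removes a fraction $\gamma$ of the suboptimality, the minimax regret is $\Theta(\sqrt{CT\log|\mathcal F|}/\gamma)$ for large classes (Theorem 2). This condition covers the users of [12], populations that disagree, and users whose edits are usually harmful.
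- **Fast and oracle-efficient learning.** KL regularization gives sample complexity of order $1/\epsilon$ (Theorem 3). Polynomially many fitting and sampling calls suffice for classes of finite pseudo-dimension (Theorem 4).
- **Which users can teach.** The attainable cost is governed by sets of drafts whose edits reveal no new cost level (Theorem 5).

In the setting of [12] itself, Theorem 2 improves their online bound from $\tilde O(\gamma^{-3/2}\sqrt{T\log|\Pi|})$ to $O(\gamma^{-1}\sqrt{T\log|\Pi|})$. It also drops their requirements that the policy class $\Pi$ be closed under editing and have bounded density ratios.

The algorithm rewards a cost model whenever that model says the learner undervalued the user's edit. This idea descends from Feel-Good Thompson sampling [18] and deterministic apple tasting [3]. Appendix B discusses these and other related work.

## 2 Preliminary

**Notation.** Contexts lie in $\mathcal X$, and responses lie in a finite set $\mathcal Y$ of any size. We write $\langle\pi,f\rangle=\sum_y\pi(y)f(y)$ and $a_+=\max\{a,0\}$. The point mass at $y$ is $\delta_y$. For a kernel $q$, let $(q\circ\pi)(y')=\sum_y\pi(y)q(y'\mid y)$. Inequalities between functions are pointwise. Within a round we omit the context.

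**Formal Learning Setup.** We use the online protocol of [12], with no offline log and with changing users allowed.

> **Protocol 1.** For $t=1,\dots,T$:
> 1. Knowing the history, the world chooses a context $x_t$ and a *user*. A user is a conditional law of $(y',\ell)\in\mathcal Y\times[0,1]$ given a draft $y$. Only $x_t$ is revealed.
> 2. The learner draws a draft $y_t$ from a distribution $p_t$ of its choice.
> 3. The user returns an edited response $y'_t$ and a cost $\ell_t$.

In [12], $\ell_t$ is the edit distance between $y_t$ and $y'_t$. Let $q_t(\cdot\mid y)$ be the law of $y'$ in round $t$, and let $c_t(y)=\mathbb E[\ell\mid y]$. Fix $\beta\ge0$ and a reference policy $\pi_{\rm ref}$ of full support. Define
$$J_t(\pi)=\langle\pi,c_t\rangle+\beta\,\mathrm{KL}(\pi\,\|\,\pi_{\rm ref}),\qquad \mathrm{SubOpt}_t(\pi)=J_t(\pi)-\min_{\pi'}J_t(\pi'),$$
and $\mathrm{Reg}_T=\sum_t\mathrm{SubOpt}_t(p_t)$. For $\beta=0$ this is the excess edit cost.

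In the *i.i.d. setting*, contexts are drawn independently from a distribution $\rho$ and the user is a fixed function of the context. There, $\mathrm{SubOpt}(\pi)$ denotes the average over $\rho$, as in [12].

**The curator.** For $C\ge1$, define
$$\mathrm{Gain}_t(\pi)=J_t(\pi)-\min\big\{J_t(\pi'):\ \pi'\text{ a distribution with }\pi'\le C(\pi+q_t\circ\pi)\big\}.\tag{2}$$
The minimizer may change in every round and need not belong to any class. The case $C=1$ already includes perfect supervised fine-tuning, $\pi'=q_t\circ\pi$. It also includes keeping exactly those edits that lower the true cost. An integer $C$ includes taking the best of $C$ independent edits of each draft.

## 3 Principled Learning from Arbitrary User-Edits

The learner has a class $\mathcal F$ of cost models $f:\mathcal X\times\mathcal Y\to[0,1]$. Except in Theorem 4, we take $2\le|\mathcal F|<\infty$.

### 3.1 Online Learning from Edits of Unknown Quality

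> **Algorithm 1.** Parameters: $\lambda,\eta>0$. Start with uniform weights $w_1$ on $\mathcal F$. In round $t$:
> 1. Let $\bar f=\sum_fw_t(f)f$, and choose $\pi_t$ to minimize the convex function
> $$\langle\pi,\bar f\rangle+\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})-\lambda\sum_fw_t(f)\,\mathrm{Var}_\pi(\bar f-f).\tag{3}$$
> 2. Define the following functions on $\mathcal Y$:
> $$e_f=\bar f-f-\langle\pi_t,\bar f-f\rangle,\qquad v=\sum_fw_t(f)e_f^2,\qquad h_f=(e_f-\lambda v)_+.$$
> 3. Draft from $p_t=\pi_t$, observe $(y'_t,\ell_t)$, and update
> $$w_{t+1}(f)\propto w_t(f)\exp\Big(-\tfrac1{96}\big(f(y_t)-\langle p_t,f\rangle-\ell_t\big)^2+\eta\,h_f(y'_t)\Big).\tag{4}$$

The learner acts on the optimistic cost $\bar f-\lambda v$. The bonus $h_f(y')$ measures how much cheaper than this the model $f$ believes $y'$ to be, up to a common shift.

The bonus is nonnegative, and its weighted average is at most $1/(4\lambda)$ at *every* response. Hence no edit, however misleading, can take much weight from the true model. An edit that the learner has substantially undervalued gives the true model weight, and this can happen only a limited number of times.

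**Exploring variant.** When only the quality of the learned policy matters, we use a variant. Choose $\pi_t$ by any rule, and define $e_f$ and $v$ as above. Let $z_t$ maximize $v$. Draft from $p_t=\frac12(\pi_t+\delta_{z_t})$, and apply (4) with $h_f=e_f^2/2$ and $\eta=1/1536$.

### 3.2 Learning with Supervised Oracles

Algorithm 1 enumerates $\mathcal F$. In the i.i.d. setting we can instead train a simulated editor and filter its output. The simulator need not resemble the user. It only has to offer as much improvement as the user does, according to every model in $\mathcal F$.

Write $\partial f(x,y,z)=f(x,y)-f(x,z)$.

> **Algorithm 2.** Parameters: $\alpha,P,M,n$. Start with $\pi_1=\pi_{\rm ref}$. For $k=1,\dots,P$:
> 1. Deploy $\pi_k$ for $n$ rounds. Let $\hat A(f)$ be the sample mean of $\partial f(x,y,y')_+$.
> 2. For $j=1,\dots,M$, define
> $$\sigma_j(z\mid x,y)\propto\pi_{\rm ref}(z\mid x)\exp\Big(\alpha\sum_{i<j}\partial f_i(x,y,z)_+\Big).$$
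> Without involving the user, draw $n$ triples $x\sim\rho$, $y\sim\pi_k$, $z\sim\sigma_j$. Let $\hat B_j(f)$ be their mean of $(\partial f)_+$, and take $f_j\in\arg\max_f\{\hat A(f)-\hat B_j(f)\}$. Finally, set $\sigma=\frac1M\sum_j\sigma_j$.
> 3. For $n$ further rounds, draw $y\sim\pi_k$, $z\sim\sigma$ and a fair sign $s$. Show the user $y$ if $s=1$, and $z$ otherwise. Let $\hat f$ maximize the sample mean of $2s\ell\cdot\mathbf 1\{\partial f(x,y,z)>0\}$.
> 4. The policy $\pi_{k+1}$ draws $y\sim\pi_k$ and $z\sim\sigma$. It outputs $z$ if $\partial\hat f(x,y,z)>0$, and $y$ otherwise.

We call each maximization over $\mathcal F$ a *fitting call* and each draw from some $\sigma_j$ a *sampling call*.

## 4 Theoretical Analysis of Learning from Arbitrary Edits

### 4.1 Theoretical Setup and Assumptions

**Assumption 1 (Realizability).** There are $f^\star\in\mathcal F$ and a known $\zeta\ge0$ such that, in every round, some constant $b_t$ satisfies $|c_t(y)-b_t-f^\star(x_t,y)|\le\zeta$ for all $y$.

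Because the shift $b_t$ is free, the policy realizability $\pi^\star\in\Pi$ of [12] implies this assumption with $\zeta=0$ and $|\mathcal F|\le|\Pi|$. To see this, put $r_\pi=\beta\log(\pi_{\rm ref}/\pi)$ and $f_\pi=\min\{1,r_\pi-\min_yr_\pi\}$. Since $\pi^\star\propto\pi_{\rm ref}e^{-c/\beta}$, we get $f_{\pi^\star}=c-\min_yc$.

Theorem 1 needs nothing more. To compete with the global optimum, we ask that the curator can always make progress.

**Assumption 2 (Improvability).** For some $C\ge1$ and $\gamma\in(0,1]$, we have $\mathrm{Gain}_t(\pi)\ge\gamma\,\mathrm{SubOpt}_t(\pi)$ for all $t$ and $\pi$.

**Proposition 1.** *Assumption 2 holds in each of the following cases.*

**(a) Balanced users.** *Let $\beta>0$. Equation (1) holds, and some response $y^\star$ has $q(y^\star\mid y)\ge\gamma$ for all $y$, as assumed in [12]. Here $C=1$.*

**(b) Rarely helpful users.** *Let $\beta=0$. For each suboptimal draft, with probability at least $1/C$ the edit removes at least a fraction $\gamma$ of its excess cost. All other edits are arbitrary.*

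**(c) Weak users with conflicting tastes.** *Let $\beta=0$. Responses have $m$ attributes with $A$ values each, and every combination occurs. A person's preferred values are drawn from an arbitrary distribution. The person inspects one uniformly random attribute $j$ and makes no edit if it has their preferred value. Otherwise they change that attribute alone to their preferred value, in any wording, at an expected cost $\omega_j$ that does not depend on the draft or the person. Here $C=A$ and $\gamma=1/m$.*

Case (c) is modeled on the weak user in the experiments of [12], who enforces only some of their preferences in each edit.

### 4.2 Theoretical Results

All proofs are in Appendix A. Throughout, let
$$L=\log(|\mathcal F|/\delta)+\zeta^2T.$$
Each high-probability bound stated in terms of $L$ also holds in expectation if $\delta$ is set to $1$.

**Theorem 1 (Arbitrary Users).** *Let Assumption 1 hold, and let $\beta\ge0$, $C\ge1$ and $T\ge CL$. Run Algorithm 1 with $\lambda=\frac1{16}\sqrt{CT/L}$ and $\eta=C/(192\lambda)$. With probability at least $1-\delta$,*
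$$\sum_{t=1}^T\mathrm{Gain}_t(\pi_t)\le46\sqrt{CTL}.$$

**Theorem 2 (Minimax Regret).**

**(a)** *If Assumption 2 also holds, the same algorithm has $\mathrm{Reg}_T\le46\sqrt{CTL}/\gamma$ with probability at least $1-\delta$. It does not need to know $\gamma$.*

**(b)** *Let $\beta=0$, $C\ge1$, $\gamma\le1/100$, $T\ge1$ and $N\ge(C/\gamma)^{10}$. There is a class of size $N$ for which every learner has*
$$\mathbb E\,\mathrm{Reg}_T\ge\frac1{750}\min\Big\{T,\frac{\sqrt{CT\log N}}{\gamma}\Big\}$$
*on some i.i.d. instance that satisfies both assumptions with $\zeta=0$. The cost in this instance is the edit distance $\mathbf 1\{y\ne y'\}$.*

Regret is at most $T$ when $\beta=0$. So in the range of (b), the two bounds determine the minimax regret up to an absolute constant, jointly in all four parameters.

**Theorem 3 (Fast Rate).** *In the i.i.d. setting, let both assumptions hold with $\beta>0$ and $\zeta=0$. Run the exploring variant with $\pi_t\propto\pi_{\rm ref}e^{-\bar f/\beta}$. The uniform mixture $\hat\pi$ of the policies $\pi_1,\dots,\pi_T$ satisfies*
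$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)=O\Big(\frac{C\log|\mathcal F|}{\beta\gamma T}\Big).$$

**Theorem 4 (Oracle Efficiency).** *In the i.i.d. setting, let both assumptions hold with $\beta=\zeta=0$. The class $\mathcal F$ may be infinite. Let $d\ge1$ bound the pseudo-dimension of $\{\partial f:f\in\mathcal F\}$, let $R\ge1$ bound $\log(1/\pi_{\rm ref})$, and put $\kappa=\gamma/C$. For $\epsilon\in(0,1)$ and suitable parameters, Algorithm 2 returns a policy with $\mathrm{SubOpt}\le\epsilon$ with probability at least $1-\delta$. It uses*
$$\tilde O\Big(\frac d{\kappa^3\epsilon^2}\Big)\text{ user edits}\qquad\text{and}\qquad\tilde O\Big(\frac R{\kappa^3\epsilon^2}\Big)\text{ fitting calls}.$$
*The numbers of unlabeled contexts and sampling calls are polynomial in $d,R,1/\kappa,1/\epsilon$ and $\log(1/\delta)$.*

Here $\tilde O$ hides logarithms of $R$, $1/\kappa$, $1/\epsilon$ and $1/\delta$. For uniform $\pi_{\rm ref}$, $R=\log|\mathcal Y|$ grows only linearly with the response length.

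**Beyond improvability.** A learner that explores can also profit from edits that raise the cost, provided they lead to a recognizably different cost level. The following notion captures what is possible when $\beta=0$.

A nonempty set $S\subseteq\mathcal Y$ is an *$\alpha$-trap* for a user if, for every $y\in S$,
$$\Pr_{y'\sim q(\cdot\mid y)}\Big[\min_{s\in S}|c(y')-c(s)|>\alpha\Big]\le\alpha.$$
Let $V_\alpha$ be the maximum of $\min_{s\in S}c(s)$ over all $\alpha$-traps. The set $\mathcal Y$ is always a trap.

A user on a larger set $\tilde{\mathcal Y}$ is a *copy* of a given user if there is a surjection $\phi:\tilde{\mathcal Y}\to\mathcal Y$ with the following property: the law of $(\phi(\tilde y'),\ell)$ given $\tilde y$ equals the original law of $(y',\ell)$ given $\phi(\tilde y)$. Copying adds paraphrases and leaves $V_\alpha$ unchanged. In the next theorem, the learner may name a *recommendation* alongside each draft.

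**Theorem 5 (What a User Can Teach).** *Let $\beta=0$ and $\alpha\in(0,1)$.*

**(a)** *Let Assumption 1 hold with $\zeta\le\alpha/8$. There is a learner such that, with probability at least $1-\delta$, its recommendation costs at most $V_\alpha+\alpha$ in all but $O(L/\alpha^4)$ rounds. Here $V_\alpha$ refers to the current user.*

**(b)** *For every user, there is a class of size at most $\lceil1/\alpha\rceil$ and a random sequence of copies of that user satisfying Assumption 1 with $\zeta=\alpha$, with the following property. For every learner, with probability at least $1/2$, all drafts and recommendations in the first $\lfloor1/(6\alpha)\rfloor$ rounds cost at least $V_\alpha$.*

Thus $\alpha^{-5}\log|\mathcal F|$ rounds and a class accurate to $\alpha^3$ suffice to reach $V_\alpha+O(\alpha)$ on average. With $1/(6\alpha)$ rounds and accuracy $\alpha$, no learner can reliably go below $V_\alpha$.

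Consequently, take any family of users closed under copying. Every target accuracy can be reached on this family in $O(\log|\mathcal F|)$ rounds, with some positive tolerance to misspecification, if and only if $V_\alpha-\min c\to0$ uniformly over the family as $\alpha\to0$.

**Discussion of Trade-Offs.** Costs alone do not suffice. Suppose the user replaces every draft by one hidden response out of $N$, at cost $\mathbf 1\{y\neq y'\}$. Then $C=\gamma=1$. A learner that ignores $y'$ can only guess, and has expected regret at least $T/2$ for $T\le N/2$.

Imitation alone does not suffice either. In Proposition 1(c), take one binary attribute with $\omega_1=1$ and tastes split $2/3$ to $1/3$. Perfect supervised fine-tuning has cost $4/9$, however often it is repeated, while the optimum is $1/3$.

Finally, the curator cannot be allowed a second consecutive edit. If $q_t\circ q_t\circ\pi$ is added to the competitors in (2), every learner can be forced to an expected total gain of at least $T/2$ for $T\le|\mathcal F|/6$, even with $\zeta=0$ (Appendix A.7).

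## 5 Conclusion and Limitations

Edits can replace coverage even when the edit distribution is arbitrary and most edits are unhelpful. Edited responses direct the learner's exploration, and costs tell it which directions were good.

Our learners are interactive, and they may use policies outside $\Pi$. Theorem 2(a) requires a valid value of $C$. The oracles of Algorithm 2 may be hard to implement, and we do not claim that its rate is optimal. The regret lower bound is for $\beta=0$ and does not exclude better rates for balanced users. We report no experiments.

## Appendix A: Theoretical Analysis

We abbreviate $e_{f^\star}$ and $h_{f^\star}$ to $e_\star$ and $h_\star$. The expectation $\mathbb E_t$ conditions on the history, the current context and the current user.

### A.1 Examples of Improvable Users

*Proof of Proposition 1.* **(a)** Summing (1) over $y$ gives $q\circ\pi^\star=\pi^\star$. Write $q=\gamma\delta_{y^\star}+(1-\gamma)q'$ for a kernel $q'$. Joint convexity of KL and data processing give
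$$\mathrm{KL}(q\circ\pi\|\pi^\star)\le(1-\gamma)\,\mathrm{KL}(q'\circ\pi\|q'\circ\pi^\star)\le(1-\gamma)\,\mathrm{KL}(\pi\|\pi^\star).$$
Since $\mathrm{SubOpt}_t(\pi)=\beta\,\mathrm{KL}(\pi\|\pi^\star)$, the choice $\pi'=q\circ\pi$ works.

**(b)** Keep optimal drafts. For any other draft, condition its edit on the helpful event. The resulting distribution is at most $\pi+C\,q\circ\pi$, and its suboptimality is at most $(1-\gamma)\mathrm{SubOpt}_t(\pi)$.

**(c)** Let $a_j(y)$ be the $j$th attribute of $y$, and let $Z_j$ be the random preferred value. Then
$$c(y)=\frac1m\sum_j\omega_j\Pr[Z_j\ne a_j(y)].$$
This is minimized by giving each attribute a most popular value $z_j^\star$, and $\Pr[Z_j=z_j^\star]\ge1/A$. Draw $j$ uniformly, and then condition the edit on $Z_j=z_j^\star$. The resulting kernel is at most $Aq$. It makes one uniformly random attribute optimal, so it removes a fraction $1/m$ of the excess cost in expectation. ∎

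### A.2 General Results

The first lemma applies to both versions of Algorithm 1. It allows any dependence between $\ell_t$ and $y'_t$.

**Lemma 1.** *Let Assumption 1 hold, and use update (4) with $\eta\le1/6$. Suppose that $p_t$, the functions $h_f:\mathcal Y\to[0,2]$ and a number $m_t$ are fixed before the draft is drawn, and that $\sum_fw_t(f)h_f\le m_t$. Put*
$$D_t=\sum_fw_t(f)\,\mathrm{Var}_{p_t}(f-f^\star),\qquad H_t=\langle q_t\circ p_t,h_\star\rangle.$$
*Then, with probability at least $1-\delta$,*
$$\sum_{t=1}^T\Big(\frac{D_t}{384}+\frac{\eta H_t}2-2\eta m_t\Big)\le L.$$
*The same bound holds in expectation with $\delta=1$.*

*Proof.* Let $g_f=f-\langle p_t,f\rangle$, which takes values in $[-1,1]$. Put $\psi_f=g_f-g_{f^\star}$ and $s_f^2=\langle p_t,\psi_f^2\rangle=\mathrm{Var}_{p_t}(f-f^\star)$. Define
$$S_f=(g_f(y_t)-\ell_t)^2-(g_{f^\star}(y_t)-\ell_t)^2.$$
Then $|S_f|\le4$ and $S_f^2\le16\,\psi_f(y_t)^2$.

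The function $c_t-g_{f^\star}$ is within $\zeta$ of a constant, and $\langle p_t,\psi_f\rangle=0$. Hence
$$\mathbb E_tS_f=s_f^2+2\langle p_t,\psi_f\,(g_{f^\star}-c_t)\rangle\ge s_f^2-2\zeta s_f\ge\tfrac34s_f^2-4\zeta^2.$$
Using $e^a\le1+a+a^2$ for $|a|\le1$, we obtain
$$\mathbb E_te^{-S_f/32}\le1-\frac{3s_f^2}{128}+\frac{\zeta^2}8+\frac{s_f^2}{64}=1-\frac{s_f^2}{128}+\frac{\zeta^2}8.$$

By (4) and convexity of the exponential,
$$\begin{aligned}
\frac{w_t(f^\star)}{w_{t+1}(f^\star)}&=\sum_fw_t(f)\,e^{-S_f/96+\eta h_f(y'_t)-\eta h_\star(y'_t)}\\
&\le\frac13\sum_fw_t(f)\Big(e^{-S_f/32}+e^{3\eta h_f(y'_t)}+e^{-3\eta h_\star(y'_t)}\Big).
\end{aligned}$$
We have $3\eta h_f\in[0,1]$, and on this interval $e^a\le1+2a$ and $e^{-a}\le1-a/2$. Therefore
$$\mathbb E_t\frac{w_t(f^\star)}{w_{t+1}(f^\star)}\le1-X_t\le e^{-X_t},\qquad X_t=\frac{D_t}{384}+\frac{\eta H_t}2-2\eta m_t-\frac{\zeta^2}{24}.$$
So $\exp(\sum_{s\le t}X_s)/w_{t+1}(f^\star)$ is a supermartingale starting at $|\mathcal F|$. Weights are at most $1$, so $\mathbb E\exp(\sum_{t\le T}X_t)\le|\mathcal F|$. Markov's inequality gives the first claim, and Jensen's inequality gives the second. ∎

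The function $f-f^\star$ equals $e_\star-e_f$ up to a constant, and $\sum_fw_t(f)e_f=0$. Hence
$$D_t=\mathrm{Var}_{p_t}(e_\star)+\sum_fw_t(f)\,\mathrm{Var}_{p_t}(e_f).\tag{5}$$

**Lemma 2.** *In Algorithm 1, $\pi_t$ minimizes $G(\pi)=\langle\pi,\bar f-\lambda v\rangle+\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})$.*

*Proof.* Hold the functions $e_f$ fixed. The objective (3) then equals $G(\pi)+\lambda\sum_fw_t(f)\langle\pi,e_f\rangle^2$. At $\pi=(1-s)\pi_t+s\pi'$, the second term is $O(s^2)$, because $\langle\pi_t,e_f\rangle=0$. Optimality of $\pi_t$ and convexity of $G$ give
$$0\le s\big(G(\pi')-G(\pi_t)\big)+O(s^2).$$
Divide by $s$ and let $s\downarrow0$. ∎

### A.3 Learning from Arbitrary Users

*Proof of Theorem 1.* Since $|e_f|\le2$, we have $h_f\in[0,2]$. For $b>0$ we have $(a-b)_+\le a^2/(4b)$. Hence, wherever $v>0$,
$$\sum_fw_t(f)h_f\le\frac{\sum_fw_t(f)e_f^2}{4\lambda v}=\frac1{4\lambda}.$$
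Where $v=0$, every $h_f$ vanishes. Also $\eta=\frac1{12}\sqrt{CL/T}\le\frac1{12}$. So Lemma 1 applies with $m_t=1/(4\lambda)$. Multiply its conclusion by $384\lambda$ and use $192\lambda\eta=C$ to get
$$\sum_t(\lambda D_t+CH_t)\le384\lambda L+\frac{CT}\lambda.\tag{6}$$

Fix a round and put $B_t=\langle\pi_t,e_\star^2\rangle$. By (5), $D_t=B_t+\langle\pi_t,v\rangle$. Let $\pi'\le C(\pi_t+q_t\circ\pi_t)$ be a distribution. By Lemma 2, $G(\pi')-G(\pi_t)\ge0$. Adding this quantity cancels the KL terms:
$$\begin{aligned}
J_t(\pi_t)-J_t(\pi')&\le\langle\pi'-\pi_t,\ \bar f-\lambda v-c_t\rangle\\
&\le\langle\pi'-\pi_t,\ e_\star-\lambda v\rangle+2\zeta\\
&\le\langle\pi',h_\star\rangle+\lambda\langle\pi_t,v\rangle+2\zeta.
\end{aligned}$$
The last step uses $\langle\pi_t,e_\star\rangle=0$.

Split $\pi'=\mu_1+\mu_2$, where $\mu_1=\min\{\pi',C\pi_t\}$ and $0\le\mu_2\le C\,q_t\circ\pi_t$. Then $\langle\mu_2,h_\star\rangle\le CH_t$. Since $h_\star\le|e_\star|$ and $\mu_1$ has mass at most $1$, Cauchy–Schwarz gives
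$$\langle\mu_1,h_\star\rangle\le\sqrt{CB_t}\le\lambda B_t+\frac C{4\lambda}.$$
Thus
$$\mathrm{Gain}_t(\pi_t)\le\lambda D_t+CH_t+\frac C{4\lambda}+2\zeta.$$
Sum over $t$, and use (6) and $\zeta T\le\sqrt{TL}$:
$$\sum_t\mathrm{Gain}_t(\pi_t)\le384\lambda L+\frac{5CT}{4\lambda}+2\zeta T\le(24+20+2)\sqrt{CTL}.\qquad∎$$

Theorem 2(a) follows by dividing by $\gamma$.

### A.4 The Lower Bound

*Proof of Theorem 2(b).* Set
$$\theta=12\gamma\le0.12,\qquad k=\lfloor C\rfloor+1,\qquad r=1+\lceil\log_k\theta^{-2}\rceil,\qquad\epsilon=\min\Big\{\frac14,\ \frac1\theta\sqrt{\frac{k\log N}{240T}}\Big\}.$$
Then $\max\{2,C\}\le k\le2C$, $k^{-r}\le\theta^2/k$ and $r\le2/\theta$. The condition on $N$ implies $N\ge r^2k^4/\theta^8$, that is,
$$\sqrt r\,N^{-1/4}\le\theta^2/k.\tag{7}$$

**The instances.** Responses are the nodes of a complete $k$-ary tree of depth $r$. A context is a list $x=(x^1,\dots,x^N)$ of independent uniform leaves. Put $A_j=1-(1-\theta)^{j+1}$ for $0\le j<r$, and $A_r=1$. Let $a_i(x,y)=A_j$ if $y$ is the node at depth $j$ on the path from the root to $x^i$. Let $a_i(x,y)=0$ off this path. The class consists of the functions $f_i=\frac12-\epsilon a_i$ for $i\in[N]$.

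In instance $i$, the user changes the draft $y$ with probability $f_i(x,y)$. The replacement is uniform among the root and the children of $y$, excluding $y$ itself. With $\ell=\mathbf 1\{y\ne y'\}$, the expected cost is exactly $f_i$, and the excess cost is $\epsilon(1-a_i)$.

Give each $y\ne x^i$ a successor: the root if $y$ is off the path, and the next node on the path otherwise. Moving to the successor multiplies the excess cost by at most $1-\theta$. The user makes this move with probability at least $1/(4(k+1))\ge1/(12C)$. The curator can therefore make it with probability $1/12$ and otherwise keep the draft. This proves Assumption 2 with rate $\theta/12=\gamma$.

**A null instance.** Let $a_0=\theta\,\mathbf 1\{y=\text{root}\}$, and define instance $0$ from $a_0$ in the same way. Fix a learner. Let $\mathbb P_i$ be the law of the interaction in instance $i$, and let $\Lambda_{i,t}$ be the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ after $t$ rounds. Let $\tau_i$ be the first $t$ with $\Lambda_{i,t}>\sqrt N$. Ville's inequality gives $\mathbb P_0(\tau_i\le T)\le N^{-1/2}$.

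Fix $t$, and put
$$u_i=\frac{\Lambda_{i,t-1}\mathbf 1\{\tau_i\ge t\}}N,\qquad U=\sum_iu_i,\qquad W(y)=\sum_iu_i\,\mathbf 1\{y\text{ is on the path to }x_t^i\}.$$
The $u_i$ are determined by the first $t-1$ rounds. They satisfy $u_i\le N^{-1/2}$ and $\mathbb E_0U\le1$.

Given those rounds, for a node $y$ at depth $j$, the variable $W(y)$ has mean $Uk^{-j}$ and variance at most $k^{-j}N^{-1/2}U$. Summing the variances over all non-root nodes and applying (7) gives
$$\mathbb E_0\max_{y\ne\text{root}}\big|W(y)-Uk^{-\mathrm{depth}(y)}\big|\le\sqrt r\,N^{-1/4}\le\theta^2/k.$$
We have $a_i=a_0$ at the root and $a_0=0$ elsewhere. A change of measure therefore gives, for $p\in\{1,2\}$,
$$Q_{t,p}:=\frac1N\sum_i\mathbb E_i\big[\mathbf 1\{\tau_i\ge t\}\,(a_i-a_0)^p(x_t,y_t)\big]\le\max_{1\le j\le r}k^{-j}A_j^p+\frac{\theta^2}k.$$
For $1\le j<r$ we have $A_j\le(j+1)\theta$, $(j+1)k^{-j}\le1$ and $(j+1)^2k^{-j}\le4.5/k$. For $j=r$ we use $k^{-r}\le\theta^2/k$. Hence
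$$Q_{t,1}\le\theta+\theta^2/2,\qquad Q_{t,2}\le6\theta^2/k.\tag{8}$$

**The learner rarely identifies the instance.** Given that the user changes the draft, the replacement has the same law in every instance. The divergence in one round is therefore a divergence between two Bernoulli laws. It is at most $5\epsilon^2(a_i-a_0)^2$, because the null variance is at least $1/5$.

Let $K_i$ be the KL divergence of $\mathbb P_i$ from $\mathbb P_0$ for the interaction stopped at $\min\{\tau_i,T\}$. The chain rule and (8) give
$$\frac1N\sum_iK_i\le\frac{30T\epsilon^2\theta^2}k\le\frac18\log N.$$
Data processing on the event $\{\tau_i\le T\}$ gives
$$K_i\ge\tfrac12\,\mathbb P_i(\tau_i\le T)\log N-\log2.$$
Since $\log2\le\frac18\log N$, we conclude that $\frac1N\sum_i\mathbb P_i(\tau_i\le T)\le\frac12$.

**Regret.** By the last bound, (8) and $a_0\le\theta$,
$$\frac1N\sum_i\mathbb E_i\,a_i(x_t,y_t)\le\frac12+2\theta+\frac{\theta^2}2\le\frac34.$$
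Some instance therefore has expected regret at least $\epsilon T/4$. This is at least the stated bound, since $48\sqrt{240}<750$. ∎

### A.5 The Exploring Variant

The next lemma shows that the learner predicts relative costs accurately on the edited responses, although it observes no cost for them.

**Lemma 3.** *Let Assumption 1 hold, and put $E_t=\langle\pi_t+q_t\circ\pi_t,\ e_\star^2\rangle$. For any rule for choosing $\pi_t$, the exploring variant satisfies $\sum_tE_t\le12288\,L$ with probability at least $1-\delta$. The same bound holds in expectation with $\delta=1$.*

*Proof.* If $\langle\pi_t,e\rangle=0$, then $\mathrm{Var}_{p_t}(e)=\frac12\langle\pi_t,e^2\rangle+\frac14e(z_t)^2$. So (5) gives
$$D_t\ge\tfrac12\langle\pi_t,e_\star^2\rangle+\tfrac14v(z_t).$$
Also $H_t\ge\frac14\langle q_t\circ\pi_t,e_\star^2\rangle$. Apply Lemma 1 with $m_t=v(z_t)/2$. Since $\eta=1/1536$, the terms in $v(z_t)$ cancel, leaving
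$$\sum_t\Big(\frac{\langle\pi_t,e_\star^2\rangle}{768}+\frac{\langle q_t\circ\pi_t,e_\star^2\rangle}{12288}\Big)\le L.\qquad∎$$

*Proof of Theorem 3.* Because $\pi_t\propto\pi_{\rm ref}e^{-\bar f/\beta}$, every distribution $\pi'$ satisfies
$$J_t(\pi_t)-J_t(\pi')=\langle\pi'-\pi_t,e_\star\rangle-\beta\,\mathrm{KL}(\pi'\|\pi_t).$$
Let $a=\|\sqrt{\pi'}-\sqrt{\pi_t}\|_2$, so that $a^2\le\mathrm{KL}(\pi'\|\pi_t)$. By Cauchy–Schwarz, the right side is at most
$$a\sqrt{2\langle\pi_t+\pi',e_\star^2\rangle}-\beta a^2\le\frac{\langle\pi_t+\pi',e_\star^2\rangle}{2\beta}.$$
For a competitor in (2), this is at most $CE_t/\beta$. Assumption 2 and Lemma 3 then give
$$\mathbb E\sum_t\mathrm{SubOpt}_t(\pi_t)\le\frac{12288\,C\log|\mathcal F|}{\beta\gamma}.$$
The weights $w_t$ define $\pi_t$ on all contexts and are independent of $x_t$. Hence $\mathbb E\,\mathrm{SubOpt}_t(\pi_t)=\mathbb E\,\mathrm{SubOpt}(\pi_t)$. Convexity of $\mathrm{SubOpt}$ completes the proof. ∎

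### A.6 Learning with Supervised Oracles

We use two standard results.

- **Exponential weights [2].** Let $r_1,\dots,r_M:\mathcal Y\to[0,1]$, and let $\sigma_j\propto\sigma_1\exp(\alpha\sum_{i<j}r_i)$. For every $z$,
$$\sum_j\big(r_j(z)-\langle\sigma_j,r_j\rangle\big)\le\frac{\log(1/\sigma_1(z))}{\alpha}+\frac{\alpha M}8.$$
- **Uniform convergence [10].** Consider a class of $[-2,2]$-valued functions with pseudo-dimension at most $d$. With $O((d+\log(1/\delta'))/\alpha^2)$ i.i.d. samples, all sample means are within $\alpha$ of their expectations with probability at least $1-\delta'$.

*Proof of Theorem 4.* Apply Assumption 2 to a point mass $\delta_y$. Any competitor gains at most $C\,\mathbb E_{y'}(c(y)-c(y'))_+$, so
$$\mathbb E_{y'\sim q(\cdot\mid x,y)}\big[\partial f^\star(x,y,y')_+\big]\ge\kappa\big(c(x,y)-\min_zc(x,z)\big).\tag{9}$$
Choose
$$\alpha=\frac{\kappa\epsilon}{16},\qquad P=\Big\lceil\frac{\log(2/\epsilon)}\kappa\Big\rceil,\qquad M=\Big\lceil\frac R{\alpha^2}\Big\rceil,\qquad n=\Theta\Big(\frac{d+\log(PM/\delta)}{\alpha^2}\Big).$$
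The classes $\{(\partial f)_+\}$ and $\{2s\ell\,\mathbf 1\{\partial f>0\}\}$ have pseudo-dimension at most $d$. Each of the $P(M+2)$ samples is i.i.d. given the earlier ones. So, with probability at least $1-\delta$, all sample means in the algorithm are accurate to $\alpha$, uniformly in $f$. Assume this event.

Fix a phase $k$. Let $A$ and $B_j$ be the population versions of $\hat A$ and $\hat B_j$. Apply the exponential weights bound at each pair $(x,y)$ with $z=y'$, and average over a fresh triple $(x,y,y')$. This gives
$$\frac1M\sum_j\big(A(f_j)-B_j(f_j)\big)\le2\alpha.$$
The choice of $f_j$ gives $A(f^\star)-B_j(f^\star)\le A(f_j)-B_j(f_j)+4\alpha$. Hence
$$\frac1M\sum_jB_j(f^\star)\ge A(f^\star)-6\alpha.$$

In step 3, $\mathbb E[2s\ell\mid x,y,z]=\partial f^\star(x,y,z)$. The population objective there is therefore $\Gamma(f)=\mathbb E[\partial f^\star\,\mathbf 1\{\partial f>0\}]$, and $\Gamma(f^\star)=\frac1M\sum_jB_j(f^\star)$. By step 4 and (9),
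$$\mathrm{SubOpt}(\pi_k)-\mathrm{SubOpt}(\pi_{k+1})=\Gamma(\hat f)\ge\Gamma(f^\star)-2\alpha\ge\kappa\,\mathrm{SubOpt}(\pi_k)-8\alpha.$$
Iterating gives $\mathrm{SubOpt}(\pi_{P+1})\le(1-\kappa)^P+8\alpha/\kappa\le\epsilon$.

The algorithm uses $2Pn$ edits, $P(M+1)$ fitting calls and $PMn$ unlabeled contexts. Each generated example takes at most $P$ sampling calls. ∎

### A.7 What a User Can Teach

*Proof of Theorem 5(a).* Partition $[0,1]$ into $k=\lceil4/\alpha\rceil$ intervals of length at most $\alpha/4$. For each interval that contains a value of $\bar f$, select a response attaining the smallest such value. Let $S_t$ be the set of selected responses. Run the exploring variant with $\pi_t$ uniform on $S_t$. Recommend the member $\hat y_t$ of $S_t$ with the smallest $\bar f$.

By Lemma 3, $E_t\le\alpha^3/(16k)$ in all but $O(L/\alpha^4)$ rounds. In such a round, every $y\in S_t$ satisfies
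$$|e_\star(y)|\le\frac\alpha4,\qquad\Pr_{y'\sim q_t(\cdot\mid y)}\Big[|e_\star(y')|>\frac\alpha4\Big]\le\alpha.$$
The second bound is Markov's inequality.

Up to an additive constant, $c_t$ is within $\zeta$ of $\bar f-e_\star$. Suppose $|e_\star(y')|\le\alpha/4$, and let $s\in S_t$ represent the interval containing $\bar f(y')$. Then
$$|c_t(y')-c_t(s)|\le\frac{3\alpha}4+2\zeta\le\alpha.$$
So $S_t$ is an $\alpha$-trap, and
$$c_t(\hat y_t)\le\min_{s\in S_t}c_t(s)+\frac\alpha2+2\zeta\le V_\alpha+\alpha.\qquad∎$$

*Proof of Theorem 5(b).* Let $S$ be a trap attaining $V_\alpha$, and fix $s_0\in S$. Let $B\supseteq S$ be the set of responses whose cost is within $\alpha$ of the cost of some member of $S$. For $y\in B$, call such a member $s(y)$. Put $N=\lceil1/\alpha\rceil$, $M=\lceil|\mathcal Y|/\alpha\rceil$ and
$$\tilde{\mathcal Y}=(S\times[M])\ \cup\ ((\mathcal Y\setminus B)\times[N]).$$

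Draw $i\in[N]$ uniformly, once. In round $t$, present the context $t$ and draw an independent uniform injection $j_t:B\to[M]$. The *home* of $y$ is $(s(y),j_t(y))$ if $y\in B$, and $(y,i)$ otherwise. Define $\phi_t$ as follows:

- it sends each home to its owner;
- it sends every other $(s,j)\in S\times[M]$ to $s$;
- it sends all remaining points to $s_0$.

Given a draft $\tilde y$, draw $(y',\ell)$ from the original user at $\phi_t(\tilde y)$. Return $\tilde y$ if $y'=\phi_t(\tilde y)$, and the home of $y'$ otherwise. This user is a copy of the original.

Let $f_i$ equal $c(s)$ on $\{s\}\times[M]$, equal $c(y)$ at $(y,i)$ for $y\notin B$, and equal $c(s_0)$ elsewhere. Then $f_i$ is within $\alpha$ of the true cost. Take $\mathcal F=\{f_1,\dots,f_N\}$.

Now consider a reference run. It treats every $(s,j)\in S\times[M]$ as $s$ and every other point as $s_0$. It answers as above, except that an edit to $y'\notin B$ is returned as $(y',1)$. In this run, the draft and recommendation of round $t$ are independent of $(i,j_t)$. Each is therefore a home with probability at most $\max\{|B|/M,1/N\}\le\alpha$. Since $S$ is a trap, the edit leaves $B$ with probability at most $\alpha$.

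With probability at least $1/2$, none of these three events occurs in the first $\lfloor1/(6\alpha)\rfloor$ rounds. Couple the real and reference runs so that they agree until one occurs. When none does, $\phi_t$ maps every draft and recommendation into $S$, so each costs at least $V_\alpha$. ∎

**Two consecutive edits.** Apply this construction to three responses with edits $a\to b\to o\to o$ and cost $\mathbf 1\{y\ne y'\}$. Take $S=\{a\}$ and $\alpha=1/N$. Then $V_\alpha=1$, $B=\{a,b\}$, and $f_i$ is exactly the true cost. For $T\le N/6$, every learner has expected total cost at least $T/2$. Yet $q_t\circ q_t\circ\pi$ has cost $0$ for every $\pi$. This proves the last claim of Section 4.2.

## Appendix B: Related Work

**Learning from edits and corrections.** The protocol, the regularized objective and the balance equation are due to Misra et al. [12], building on [5]. Coactive learning [13] assumes that feedback improves utility, at least in expectation or up to slack terms charged to the regret. Assumption 2 permits edits that are harmful on average. Sriraman et al. [14] learn from a corrupted expert without rewards. When the corruption is unknown, they need a deterministic expert and a limit on the corruption level. Joshi et al. [8] use multiplicative weights over a reward class to learn from correct demonstrations. To our knowledge, no earlier result competes with the best reweighting of arbitrary, unevaluated corrections.

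**Bandits with general function classes.** With costs alone, regret scales with the number of actions [1, 4] or with a substitute such as the eluder dimension [19]. Wang et al. [16] remove the explicit eluder dependence under KL regularization. The hidden-response example in Section 4.2 applies to all cost-only methods as $\beta\to0$.

The closest benchmark to (2) is smoothed regret [17, 20], which competes with distributions of bounded density relative to a known base measure. In (2), the base measure is unknown and depends on the learner's own policy. The learner receives one sample of it per round, after acting and without its cost. Liu et al. [11] give a general framework for avoiding the estimation of parts of an environment, as we avoid estimating $q$.

**Techniques.** Zhang [18] adds an optimism term to exponential weights with the square loss. That term rewards each model's own optimum, and its analysis pays a decoupling coefficient such as the number of actions. For apple tasting [6], Chase and Mehalel [3] raise the weight of experts that recommended an option the learner declined. Our bonus $h_f$ is a noisy, real-valued relative of their rule, evaluated at the user's edit and offset by the ensemble variance. Centering at the played distribution comes from semiparametric bandits [9]. Step 2 of Algorithm 2 follows the game-theoretic approach to apprenticeship learning [15]. It matches the positive parts of cost differences, so that harmful edits cannot cancel helpful ones.
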